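# How Inexact May the Jacobian Be in a Primal-Dual Interior Point Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract** - The path following algorithm of Monteiro and Adler evaluates the Kuhn-Tucker residual at the current point $(x,z)$, but its Jacobian at an approximation $(\bar x,\bar z)$ with relative error at most $\gamma=0.1$. We ask how wrong this approximation may be. The answer depends on how it changes from one iteration to the next.

- If it changes arbitrarily and the step may be damped, the critical error is a factor of 3 in each coordinate, which corresponds to $\gamma=4/5$. Below this value $O(\sqrt nL)$ iterations suffice. Above it there are problems on which an adversary who knows the next penalty parameter can hold the duality gap constant, for all step lengths, as long as the iterates stay near the path.
- If each pair $(\bar x_i,\bar z_i)$ is either kept or replaced by its current value, full steps work for every $\gamma<1$, with parameters depending on $\gamma$. This range is sharp.
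- After a rescaling that leaves the matrix to be inverted unchanged, an arbitrarily changing error of factor $\kappa$ in the quotients $\bar x_i/\bar z_i$ costs $O(\kappa\sqrt nL)$ damped iterations.
- If it never changes, it need not be accurate at all. With a small enough constant step and penalty parameter zero, the iteration converges linearly from any interior point to a strictly complementary solution.

**Key Words** - Interior-point methods, Linear programming, Partial updating, Simplified Newton method, Path following.

## 1. Introduction

We are concerned with the linear program

$$(P)\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

where $A\in R^{m\times n}$. Karmarkar [10] observed that an interior point method need not keep its scaling matrix up to date. Gonzaga [6] and Vaidya [17] used this idea to obtain primal algorithms requiring $O(n^3L)$ arithmetic operations, where $L$ is the input size. Monteiro and Adler [15] and Kojima, Mizuno and Yoshise [11] reached the same bound with primal-dual algorithms. In [15], Newton's method is applied to the equations $x_iz_i=\mu$, and the Jacobian is taken at any point $(\bar x,\bar z)$ within a relative distance $\gamma=0.1$ of $(x,z)$.

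For a primal or a dual barrier method the size of such a tolerance affects only the constants, since any positive definite substitute for the Hessian gives a descent direction (see [1], [3]). The primal-dual Jacobian is not symmetric, and this argument does not apply to it. The analyses known to us, including those of [2], [11], [12] and [15], treat the error as a small perturbation. Gonzaga and Bonnans [7] reuse a Jacobian for several steps, and Gondzio and Sobral [5] correct it by quasi-Newton updates. Both work in a neighborhood of the path.

In this paper we determine how large an error the iteration can bear.

1. When the approximation is otherwise arbitrary, there is a threshold that no choice of step lengths can pass. It lies at $\gamma=4/5$ (theorem 4.1). For full steps, the threshold lies between $1/2$ and $0.532$.
2. The updating scheme of [15] nevertheless works with full steps for every $\gamma<1$, and for no larger tolerance (theorem 5.1 and proposition 5.2).
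3. Multiplying each pair $(\bar x_i,\bar z_i)$ by a suitable scalar removes the threshold (theorem 5.3).
4. With a Jacobian that is never updated, the damped iteration converges globally, however wrong the Jacobian is (theorem 6.1).

The work closest to the last result concerns other iterations built on a single factorization. These are the splitting methods of Lions and Mercier [13] and the recentering procedure of Jiang, Kyng and Zöcklein [9]. As in [9], we write the centering equations as a fixed point problem for a nonexpansive map and measure progress by a Bregman distance. What we add is that the Newton iteration with a frozen Jacobian, which is a quadratic map involving no projection or square root, decreases such a distance.

Our results concern the iteration of [15] itself. They do not improve the best known arithmetic complexity of linear programming, for which see [9].

Section 2 collects the background and section 3 states the algorithm. Section 4 treats arbitrary approximations, section 5 two particular ways of choosing them, and section 6 an approximation that stays fixed. Section 7 contains remarks and the extension to convex quadratic programming.

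## 2. Theoretical Background

The dual of $(P)$ is

$$(D)\qquad \max\ b^Ty\quad\text{s.t.}\quad A^Ty+z=c,\ z\ge0.$$

**Assumptions 2.1:** The sets $S=\{x: Ax=b,\ x>0\}$ and $T=\{(y,z): A^Ty+z=c,\ z>0\}$ are non-empty, and $\operatorname{rank}A=m$.

We write $w=(x,y,z)$, and denote by $W$ the affine set defined by $Ax=b$ and $A^Ty+z=c$. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Any two points of $W$ satisfy

$$(x-x')^T(z-z')=0. \tag{2.1}$$

Put $f_i(w)=x_iz_i$. The duality gap $g(w)=c^Tx-b^Ty$ is an affine function, equal to $x^Tz$ on $W$.

**Proposition 2.2** ([14], [4]): For every $\mu>0$ there is exactly one point $w(\mu)\in S\times T$ with $f(w(\mu))=\mu e$. There is also a strictly complementary solution, that is, a point of $W$ with $x,z\ge0$, $f(w)=0$ and $x+z>0$.

The points $w(\mu)$ form the path. For $w\in W$ and $\mu>0$, define

$$\xi_i=\frac{x_i}{x_i(\mu)}-1,\qquad \zeta_i=\frac{z_i}{z_i(\mu)}-1,\qquad d(w,\mu)=(\|\xi\|^2+\|\zeta\|^2)^{1/2}. \tag{2.2}$$

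By (2.1), $\xi^T\zeta=0$.

**Lemma 2.3:** Let $d=d(w,\mu)$.

(a) $\|f(w)-\mu e\|\le(\sqrt2\,d+d^2/2)\mu$.

(b) If $w\in S\times T$ and $\|f(w)-\mu e\|\le\theta\mu$, then $d\le\theta+2\theta^2$.

(c) If $0<\delta\le1/4$ and $\hat\mu=\mu(1-\delta/\sqrt n)$, then $d(w(\mu),\hat\mu)\le4\delta$.

**Proof:** We have $f_i/\mu-1=\xi_i+\zeta_i+\xi_i\zeta_i$, which gives (a).

In (b), all $\xi_i,\zeta_i$ exceed $-1$. Hence $\xi_i\zeta_i>0$ implies $|f_i/\mu-1|\ge\max(|\xi_i|,|\zeta_i|)$. The positive products $\xi_i\zeta_i$ therefore sum to at most $\theta^2$. Since $\xi^T\zeta\ge0$, we get $\sum_i|\xi_i\zeta_i|\le2\theta^2$ and $d\le\|\xi+\zeta\|\le\theta+2\theta^2$.

For (c), apply (b) to $w(\mu)$ and $\hat\mu$, with $\theta=2\delta$. □

## 3. The Algorithm

Let $w\in W$, let $\bar s=(\bar x,\bar z)$ be a pair of positive vectors, and let $\hat\mu$ be a penalty parameter. Put $r=f(w)-\hat\mu e$. The direction $\Delta w=\Delta w(w,\bar s,\hat\mu)$ is the unique solution of

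$$\bar z_i\Delta x_i+\bar x_i\Delta z_i=r_i\quad(i=1,\dots,n),\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta z=0. \tag{3.1}$$

Computing it amounts to solving a system with the matrix $A\,\mathrm{diag}(\bar x_i/\bar z_i)\,A^T$.

**Algorithm 3.1:**

*Step 0)* Take $w^0\in S\times T$, $\mu^0>0$, $\delta\in(0,1)$ and a step length $\alpha>0$. Put $k:=0$.

*Step 1)* Put $\mu^{k+1}:=\mu^k(1-\delta/\sqrt n)$.

*Step 2)* Select a positive pair $\bar s^k=(\bar x,\bar z)$.

*Step 3)* Put $w^{k+1}:=w^k-\alpha\,\Delta w(w^k,\bar s^k,\mu^{k+1})$, increase $k$ by one and return to step 1.

Apart from the stopping rule, the algorithm of [15] is the case $\alpha=1$, $\delta=0.1$, with step 2 subject to

$$|x_i^k-\bar x_i|\le\gamma\bar x_i,\qquad |z_i^k-\bar z_i|\le\gamma\bar z_i\qquad(i=1,\dots,n) \tag{3.2}$$

for $\gamma=0.1$. We also consider the condition

$$\lambda_1\le \bar x_i/x_i^k\le\lambda_2,\qquad \lambda_1\le \bar z_i/z_i^k\le\lambda_2\qquad(i=1,\dots,n), \tag{3.3}$$

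where $0<\lambda_1\le\lambda_2$. For $\gamma<1$, condition (3.2) is (3.3) with $\lambda_1=1/(1+\gamma)$ and $\lambda_2=1/(1-\gamma)$.

We say that $w$ is *$\theta$-close for $\mu$* if $w\in S\times T$ and $\|f(w)-\mu e\|\le\theta\mu$. A run *follows the path with radius $\theta$* if every $w^k$ is $\theta$-close for $\mu^k$. For $\theta\le0.1$ such a run has $g(w^k)\le1.1n\mu^k$. The construction in section 6 of [15] supplies, for any fixed $\theta>0$, an equivalent problem with a $\theta$-close starting point and $\log\mu^0=O(L)$. A run that follows the path from this point reaches a gap of $2^{-O(L)}$ in $O(\sqrt nL/\delta)$ iterations.

The following notation describes one step $\hat w=w-\alpha\Delta w$ from a point $w\in S\times T$:

$$\varphi_i=\bar x_i/x_i,\quad \psi_i=\bar z_i/z_i,\quad u_i=z_i\Delta x_i,\quad v_i=x_i\Delta z_i,\quad U=\|u\|^2+\|v\|^2.$$

From (3.1) we obtain

$$r_i=\psi_iu_i+\varphi_iv_i,\qquad \sum_i u_iv_i/f_i(w)=0, \tag{3.4}$$

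$$f_i(\hat w)-\hat\mu=r_i-\alpha(u_i+v_i)+\alpha^2u_iv_i/f_i(w). \tag{3.5}$$

## 4. Convergence Results for Arbitrary Approximations

We first state the main result of this section and its consequences. The proofs come afterwards.

**Theorem 4.1:**

(a) Let $\lambda_2<9\lambda_1$ and $0<\alpha<(9\lambda_1-\lambda_2)/4$. There are $\theta,\delta\in(0,0.1]$, depending only on $\lambda_1,\lambda_2,\alpha$, such that every run which starts $\theta$-close for $\mu^0$ and satisfies (3.3) follows the path with radius $\theta$.

(b) Let $\lambda_2>9\lambda_1$ and $\theta>0$. There are a linear program and a point $w^0$ on its path with the following property. In each iteration, let the penalty parameter be chosen by any rule before step 2, and the step length by any rule after step 2. Then the pairs $\bar s^k$ can be selected, subject to (3.3), so that $g(w^k)=g(w^0)$ as long as each of $w^0,\dots,w^{k-1}$ is $\theta$-close for some $\mu>0$.

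Thus the coordinates of $\bar s$ may be too large or too small by any factor below 3, but not by a factor above 3.

**Corollary 4.2:** Under condition (3.2), conclusion (a) holds for some $\alpha>0$ if $\gamma<4/5$, and for $\alpha=1$ if $\gamma<1/2$. Conclusion (b) holds if $4/5<\gamma<1$.

**Proof:** Here $\lambda_2/\lambda_1=(1+\gamma)/(1-\gamma)$. The inequality $\lambda_2+4<9\lambda_1$ reduces to $(1-2\gamma)(2-\gamma)>0$. □

For full steps, the value $1/2$ cannot be improved by much.

**Proposition 4.3:** Let $0.532\le\gamma<1$ and $\alpha=1$. For all $\theta>0$ and $\delta\in(0,1)$, some run on some linear program starts $\theta$-close, satisfies (3.2), and fails to follow the path with radius $\theta$.

The next lemma reduces path following to an estimate of the linear part of (3.5).

**Lemma 4.4:** Let $\beta_1,\beta_2\in(0,1]$, $0<\theta\le\beta_1/10$ and $0<\delta\le\beta_2\theta/8$. Let $w$ be $\theta$-close for $\mu$, and let $\hat\mu=\mu(1-\delta/\sqrt n)$. Then

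$$\|r\|\le(1+\beta_2/4)\,\theta\hat\mu. \tag{4.1}$$

If, in addition,

$$E:=\|r\|^2-\|r-\alpha(u+v)\|^2\ \ge\ \max\{\beta_1\alpha^2U,\ \beta_2\|r\|^2\}, \tag{4.2}$$

then $\hat w$ is $\theta$-close for $\hat\mu$.

**Proof:** We have

$$\frac{\|r\|}{\hat\mu}\le\frac{\theta+\delta}{1-\delta}\le\theta\,\frac{1+\beta_2/8}{1-\beta_2/80}\le(1+\beta_2/4)\theta.$$

If $r=0$, then $\hat w=w$ and we are done. Otherwise note that $f_i(w)\ge\hat\mu/2$ and $\|r\|\le\beta_1\hat\mu/4$. The vector of quadratic terms in (3.5) therefore has norm at most

$$\alpha^2U/\hat\mu\le E/(\beta_1\hat\mu)\le E/(4\|r\|).$$

The linear part has norm $(\|r\|^2-E)^{1/2}\le\|r\|-E/(2\|r\|)$. Hence

$$\|f(\hat w)-\hat\mu e\|\le\|r\|-E/(4\|r\|)\le(1-\beta_2/4)\|r\|\le\theta\hat\mu.$$

At any point of the segment from $w$ to $\hat w$, the linear part has norm at most $\|r\|$ and the quadratic part at most $\|r\|/4$. As $5\|r\|/4<\hat\mu$, no product $x_iz_i$ vanishes on the segment. So $\hat w\in S\times T$. □

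**Proof of theorem 4.1(a):** We subtract a multiple of the orthogonality relation, as in the S-procedure of control theory. For $p,q>0$, the quadratic form

$$q\,u^2+p\,v^2+(p+q-t)\,uv \tag{4.3}$$

is positive definite exactly when $(\sqrt p-\sqrt q)^2<t<(\sqrt p+\sqrt q)^2$.

Put $\lambda_j'=\lambda_j-\alpha/2$. The hypothesis gives $0<\lambda_1'\le\lambda_2'<9\lambda_1'$, so there is a number $t_0$ with

$$\left(\sqrt{\lambda_2'}-\sqrt{\lambda_1'}\right)^2<t_0<4\lambda_1'.$$

By compactness, there are $\beta>0$ and $\eta\in(0,1/2)$ such that (4.3) is at least $\beta(u^2+v^2)$ whenever $p,q\in[\lambda_1',\lambda_2']$ and $|t_0/t-1|\le\eta$. Take

$$\beta_1=\min(1,2\beta/\alpha),\quad \beta_2=\min(1,\alpha\beta/\lambda_2^2),\quad \theta=\min(\beta_1/10,\,4\eta/5),\quad \delta=\beta_2\theta/8.$$

Let $w$ be $\theta$-close for $\mu$. By (4.1), the numbers $t_i=t_0\hat\mu/f_i(w)$ satisfy $|t_0/t_i-1|\le\eta$. By (3.4), $\sum_i t_iu_iv_i\ge0$. With $p_i=\varphi_i-\alpha/2$ and $q_i=\psi_i-\alpha/2$, we obtain

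$$E=2\alpha\sum_i(u_i+v_i)(q_iu_i+p_iv_i)\ge2\alpha\sum_i\left[q_iu_i^2+p_iv_i^2+(p_i+q_i-t_i)u_iv_i\right]\ge2\alpha\beta U.$$

Since $\|r\|^2\le2\lambda_2^2U$, relation (4.2) holds. Lemma 4.4 and induction complete the proof. □

For the negative results, we attach a linear program $P(\mathcal N)$ to a subspace $\mathcal N$. The rows of $A$ form a basis of $\mathcal N^\perp$, $b=Ae$ and $c=e$. Then $w(1)=(e,0,e)$, and the directions satisfy $\Delta x\in\mathcal N$ and $\Delta z\in\mathcal N^\perp$.

**Lemma 4.5:** Let $\lambda_2>9\lambda_1$. There are a subspace $\mathcal N\subset R^{56}$ and a number $d_0\in(0,1)$ with the following property. For every point $w\in W$ of $P(\mathcal N)$ with $d(w,1)\le d_0$, and every $r\in R^{56}$, some ratios $\varphi_i,\psi_i\in[\lambda_1,\lambda_2]$ make the solution of (3.1) satisfy $z^T\Delta x+x^T\Delta z=0$.

**Proof:** Multiplying all ratios by one constant only rescales the direction. We may therefore assume that $\lambda_1<1/3$ and $\lambda_2>3$. Define four functions on the field $\mathbb F_8$ by the following table.

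| number of elements | $u$ | $v$ | $\psi$ | $\varphi$ |
|---|---|---|---|---|
| 2 | $3/2$ | $3/2$ | $1/3$ | $1/3$ |
| 3 | $1/2$ | $-3/2$ | $3$ | $1/3$ |
| 3 | $-3/2$ | $1/2$ | $1/3$ | $3$ |

They satisfy $\psi u+\varphi v=1$ and $\sum u=\sum v=\sum uv=0$. Now replace $\varphi$ by $(1-\psi u)/(v-\epsilon)$, where $\epsilon>0$ is so small that the values remain in $[\lambda_1,\lambda_2]$. Then

$$\psi u+\varphi\,(v-\epsilon)=1. \tag{4.4}$$

Index the coordinates of $R^{56}$ by the group $\Pi$ of affine bijections of $\mathbb F_8$. For $t\in\mathbb F_8$, let $u^t$ be the vector with coordinates $u(\pi(t))$, $\pi\in\Pi$. Define $v^t,\varphi^t,\psi^t$ in the same way.

As $\pi$ varies, $\pi(t)$ takes each value seven times. For $t\ne t'$, the pair $(\pi(t),\pi(t'))$ equals each ordered pair of distinct elements once. Hence

$$e^Tu^t=e^Tv^t=(u^t)^Tv^t=0,\qquad (u^t)^Tv^{t'}=\Big(\sum u\Big)\Big(\sum v\Big)-\sum uv=0.$$

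Let $\mathcal N$ be the span of the vectors $u^t$. Then $e$ and all $v^t$ lie in $\mathcal N^\perp$.

The quantity $z^T\Delta x+x^T\Delta z$ is linear in $r$. Write it as $h(w,\varphi,\psi)^Tr$, where $h$ is continuous. We make two observations at the point $w=w(1)$.

First, if $\varphi=\psi$, then $h_i=1/\varphi_i$. So the values of $h$ fill a neighborhood of $e$.

Second, let $h^t=h(w(1),\varphi^t,\psi^t)$. By (4.4), the solution for these ratios and $r=e$ is $\Delta x=u^t$, $\Delta z=v^t-\epsilon e$. Thus $e^Th^t=-56\epsilon$. For $\pi'\in\Pi$, the coordinate permutation $\pi\mapsto\pi\circ\pi'$ carries $u^t,\varphi^t,\psi^t$ to the vectors with index $\pi'(t)$. It preserves $\mathcal N$ and $e$, so it carries $h^t$ to $h^{\pi'(t)}$. These permutations act transitively on the coordinates. Therefore $\sum_th^t$ is a multiple of $e$, namely $-8\epsilon e$.

It follows that every $r\neq0$ has $h^Tr<0$ for some admissible ratios. If $e^Tr>0$, one of the $h^t$ will do. If $e^Tr\le0$, take $h=e-sr$ with a small $s>0$.

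The continuous function $(w,r)\mapsto\min_{\varphi,\psi}h(w,\varphi,\psi)^Tr$ is thus negative for $w=w(1)$ and $\|r\|=1$. By compactness, it is negative for all $\|r\|=1$ when $d(w,1)\le d_0$, for some $d_0\in(0,1)$. Applying this to $r$ and to $-r$ shows that $h^Tr$ takes both signs when $r\ne0$. The set of admissible ratios is connected, so $h^Tr$ also takes the value zero. □

**Proof of theorem 4.1(b):** Take $N$ independent copies of the problem of lemma 4.5, so that $n=56N$, and start at $w(1)$. We use the same ratios in every copy, so all copies carry the same iterate.

Suppose that $g(w^k)=n$ and that $w^k$ is $\theta$-close for some $\mu$. The mean of the $f_i$ is 1, so $|1-\mu|\le\theta\mu/\sqrt n$. For large $N$ this gives $\mu\le2$. Within one copy we then have

$$\|f-e\|\le\|f-\mu e\|\le2\theta/\sqrt N.$$

Choose $N$ so large that lemma 2.3(b) gives $d\le d_0$ within each copy. For any announced penalty parameter, lemma 4.5 provides ratios with $z^T\Delta x+x^T\Delta z=0$. Since $\Delta x^T\Delta z=0$, the gap is unchanged for every step length. □

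**Proof of proposition 4.3:** As $\varphi$ and $\psi$ range over $[1/(1+\gamma),1/(1-\gamma)]$, the scalar equation $\psi u+\varphi v=r$ can be satisfied exactly when

$$|(1-\gamma^2)r-p|\le\gamma\max(|p|,|q|),\qquad\text{where } p=u+v,\ q=u-v. \tag{4.5}$$

Let $J(s,t)=(-t,s)$ be the quarter turn of $R^2$. For $\omega\ge1$ put

$$r=(1,\ \gamma/\omega),\qquad p=r-\omega Jr=(1+\gamma,\ \gamma/\omega-\omega),\qquad q=(0,\ \|p\|).$$

The first coordinates satisfy (4.5) with equality. For $\omega=1$, the second coordinates satisfy it strictly if $(1-\gamma^3)^2<2\gamma^2(1+\gamma^2)$. With $s=\gamma+1/\gamma$ this reads $(s+2)(s^2-2s-1)<0$, that is, $s<1+\sqrt2$. This holds for $0.532\le\gamma<1$. We can therefore fix $\omega>1$ so that (4.5) holds in both coordinates. It then also holds for $\omega^kJ^kr$, $\omega^kJ^kp$ and $\pm\omega^kJ^kq$, for every $k$.

Let $R$ be the rotation with $Rp=q$. It commutes with $J$. Put

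$$\mathcal N=\{(a+Ra,\ a-Ra):a\in R^2\},\qquad\text{so that}\qquad \mathcal N^\perp=\{(a-Ra,\ a+Ra):a\in R^2\}.$$

For $a=\omega^kJ^kp/2$, call these two vectors $u^k$ and $v^k$. Let $r^k=\omega^k(J^kr,J^kr)$. By (4.5), there are admissible ratios $\varphi^k,\psi^k$ with $\psi_i^ku_i^k+\varphi_i^kv_i^k=r_i^k$. Let $T_k$ be the linear map $r\mapsto r-u-v$ that (3.1) defines at $w(1)$ for these ratios. Then $T_kr^k=r^{k+1}$.

Take $N$ copies of $P(\mathcal N)$, and use these ratios in every copy. Let $\mu^0=1$ and $G=\pm\theta r^0/(2\|r^0\|)$. In every copy, start at the point of $W$ with $x+z=2e+G/\sqrt N$. Let $G^k$ be $\sqrt N$ times one block of $f(w^k)-\mu^ke$, so that $\|G^k\|=\|f(w^k)-\mu^ke\|$.

For fixed $k$ and $N\to\infty$, induction with (3.5) shows that each block of $x^k$ and $z^k$ is $e+O(N^{-1/2})$, and that

$$G^0=G+o(1),\qquad G^{k+1}=T_k(G^k+\delta e/2)+o(1).$$

The vectors $G^k$ belonging to the two signs therefore differ by $\omega^k\theta+o(1)$ in norm. Fix $k$ with $\omega^k>2$. For large $N$ both runs start $\theta$-close, and one of them has $\|G^k\|>\theta\ge\theta\mu^k$. □

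## 5. Two Good Choices for $\bar x$ and $\bar z$

We call a run *lazy* if $\bar s^0=(x^0,z^0)$ and if, in every later iteration $k$, each pair $(\bar x_i,\bar z_i)$ is either kept or replaced by $(x_i^k,z_i^k)$. Updating scheme 5.1 of [15] produces the lazy run in which a pair is replaced only when (3.2) would otherwise fail. Lazy runs are not subject to the threshold of section 4.

**Theorem 5.1:** Let $0<\gamma<1$, $\epsilon=(1-\gamma)/6$, $0<\delta\le2^{-12}\epsilon^{16}$ and $\alpha=1$. Every lazy run which starts $\delta$-close for $\mu^0$ and satisfies (3.2) follows the path with radius $0.1$.

The range of $\gamma$ cannot be enlarged.

**Proposition 5.2:** Let $\gamma\ge1$, $\theta,\delta\in(0,1)$ and $\alpha=1$. There are problems with two variables, and starting points arbitrarily close to their paths, for which the scheme of [15] does not follow the path with radius $\theta$.

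The second choice allows the error to change arbitrarily. It consists in multiplying each pair $(\bar x_i,\bar z_i)$ by a positive scalar, which leaves the matrix $A\,\mathrm{diag}(\bar x_i/\bar z_i)\,A^T$ as it is.

**Theorem 5.3:** Let $\kappa\ge1$, $\alpha=2/(5\kappa)$ and $\delta=1/(480\kappa)$. Suppose that in every iteration

$$\frac1\kappa\le\frac{\bar x_i/\bar z_i}{x_i^k/z_i^k}\le\kappa\qquad(i=1,\dots,n),$$

and that the pairs are scaled so that

$$\bar x_iz_i^k+\bar z_ix_i^k=2\mu^{k+1}. \tag{5.1}$$

If the run starts $0.1$-close for $\mu^0$, it follows the path with radius $0.1$.

This gives $O(\kappa\sqrt nL)$ iterations. The exact matrix can have condition number $\kappa^2$ relative to the approximate one, so the cost is the square root of that number. A square root is familiar from conjugate gradient and splitting methods with a fixed preconditioner. Here the preconditioner may change at every step.

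To prove theorem 5.1 we measure the error in a norm that depends on $\bar s$. Let $I=[1/2+\epsilon,\ 1/\epsilon]$, and note that $\epsilon<1/6$.

**Lemma 5.4:** Let $\varphi,\psi\in I$, $h=\varphi+\psi-1$ and $F=F(\xi,\zeta,\varphi,\psi)=(\psi\xi+\varphi\zeta)/\sqrt h$. For all real $\xi,\zeta$,

$$2\xi\zeta+\tfrac14\epsilon^2(\xi^2+\zeta^2)\ \le\ F^2\ \le\ \epsilon^{-3}(\xi^2+\zeta^2), \tag{5.2}$$

$$\left(F-\frac{\xi+\zeta}{\sqrt h}\right)^2\le F^2-2\xi\zeta-\epsilon^2(\xi^2+\zeta^2). \tag{5.3}$$

**Proof:** We have $2\epsilon\le h\le2/\epsilon$. The upper bound in (5.2) follows from the Cauchy-Schwarz inequality. The form $F^2-2\xi\zeta$ has trace $(\varphi^2+\psi^2)/h\le2/(\epsilon^2h)$ and determinant

$$\frac{2\varphi\psi-h}{h}=\frac{(2\varphi-1)(2\psi-1)+1}{2h}\ge\frac1{2h}.$$

Its least eigenvalue is therefore at least $\epsilon^2/4$. Finally, the left side of (5.3) equals

$$F^2-2\xi\zeta-\frac{(2\psi-1)\xi^2+(2\varphi-1)\zeta^2}{h}.\qquad\square$$

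**Proof of theorem 5.1:** In this proof, the ratios are taken relative to the path: $\varphi_i=\bar x_i/x_i(\mu)$ and $\psi_i=\bar z_i/z_i(\mu)$. We call $(\bar s,\mu)$ *regular* if all these ratios lie in $I$. In that case, with $\xi,\zeta$ as in (2.2), we put

$$\Phi(w,\bar s,\mu)=\Big(\sum_iF(\xi_i,\zeta_i,\varphi_i,\psi_i)^2\Big)^{1/2}.$$

Summing (5.2) gives, for $w\in W$,

$$\tfrac12\epsilon\,d(w,\mu)\le\Phi(w,\bar s,\mu)\le\epsilon^{-3/2}d(w,\mu). \tag{5.4}$$

Suppose that $d(w^j,\mu^j)\le\epsilon/4$, and let $\mu$ be one of $\mu^j,\mu^{j+1},\mu^{j+2}$. By lemma 2.3(c), the errors of $w^j$ relative to $w(\mu)$ satisfy $|\xi_i|,|\zeta_i|\le\epsilon$. By (3.2), the ratios of $\bar s^j$ then lie between $(1-\epsilon)/(2-6\epsilon)\ge1/2+\epsilon$ and $(1+\epsilon)/(6\epsilon)\le1/\epsilon$. So $(\bar s^j,\mu)$ is regular. This observation covers every use of regularity below.

Put $\bar s^{-1}=\bar s^0$ and $\omega=\epsilon^8/32$. We prove by induction that

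$$d(w^k,\mu^k)\le\epsilon^7/16,\qquad \Phi(w^k,\bar s^{k-1},\mu^k)\le\omega. \tag{5.5}$$

The first inequality implies $w^k\in S\times T$ and, by lemma 2.3(a), the theorem. For $k=0$, lemma 2.3(b) gives $d\le2\delta$, and (5.5) follows from (5.4). Assume (5.5) up to $k$.

*The change of $\mu$.* Let $\xi',\zeta'$ be the errors of $w(\mu^k)$ relative to $w(\mu^{k+1})$. Their joint norm is at most $4\delta$. Replacing $\mu^k$ by $\mu^{k+1}$ multiplies $1+\xi_i$ and $\varphi_i$ by $1+\xi_i'$. It thus changes $\xi_i$ by at most $2|\xi_i'|$ and $\varphi_i$ by at most $|\xi_i'|/\epsilon$. The same holds for $\zeta_i$ and $\psi_i$. On the box $[-\epsilon,\epsilon]^2\times I^2$, all four partial derivatives of $F$ are at most $\epsilon^{-2}$ in absolute value. Therefore

$$\Phi:=\Phi(w^k,\bar s^{k-1},\mu^{k+1})\le\omega+8\epsilon^{-3}\delta\le(1+\epsilon^5/16)\,\omega. \tag{5.6}$$

*The step.* Take all errors and ratios relative to $w(\mu^{k+1})$. Let $\xi,\zeta$ and $d$ refer to $w^k$, and $\hat\xi,\hat\zeta$ to $w^{k+1}$. Let $\hat\varphi_i,\hat\psi_i$ and $\hat h_i=\hat\varphi_i+\hat\psi_i-1$ refer to $\bar s^k$. Let $F_i$ and $\hat F_i$ be the values of $F$ that make up $\Phi$ and $\hat\Phi:=\Phi(w^{k+1},\bar s^k,\mu^{k+1})$. Dividing (3.1) by $\mu^{k+1}$ gives

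$$\hat\psi_i\hat\xi_i+\hat\varphi_i\hat\zeta_i=\hat\psi_i\xi_i+\hat\varphi_i\zeta_i-\xi_i-\zeta_i-\xi_i\zeta_i.$$

If pair $i$ is kept, then $\hat F_i=G_i-\xi_i\zeta_i/\hat h_i^{1/2}$ with $G_i=F_i-(\xi_i+\zeta_i)/\hat h_i^{1/2}$.

If pair $i$ is replaced, then $\hat\varphi_i=1+\xi_i$ and $\hat\psi_i=1+\zeta_i$. So $\hat F_i=G_i+\xi_i\zeta_i/\hat h_i^{1/2}$ with $G_i=0$.

By (5.3) in the first case and by (5.2) in the second,

$$G_i^2\le F_i^2-2\xi_i\zeta_i-\tfrac14\epsilon^2(\xi_i^2+\zeta_i^2).$$

Summing over $i$ and using (5.4) yields $\|G\|^2\le(1-\epsilon^5/4)\Phi^2$. The vector $(\xi_i\zeta_i/\hat h_i^{1/2})$ has norm at most $d^2/(2\sqrt{2\epsilon})\le\epsilon^{-3}\Phi^2$. Since $\Phi\le\epsilon^8/16$, relation (5.6) gives

$$\hat\Phi\le(1-\epsilon^5/8+\epsilon^{-3}\Phi)\,\Phi\le(1-\epsilon^5/16)\,\Phi\le\omega.$$

By (5.4), $d(w^{k+1},\mu^{k+1})\le2\omega/\epsilon=\epsilon^7/16$. This completes the induction. □

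**Proof of proposition 5.2:** Let $0<t<\min\{1/4,\ (1-\theta)\delta\}$. We minimize $x_1+x_2$ subject to $x_1-x_2=t$, $x\ge0$, so that $z=(1-y,1+y)$. The point with $x^0=(1+t,1)$ and $y^0=0$ is $t$-close for $\mu^0=1$.

Suppose that the run follows the path with radius $\theta$. Then $0<z_i^k<2$. From $g(w^k)=x_1^k+x_2^k-ty^k\le(2+\sqrt2)\mu^k$ we get

$$x_2^k<x_1^k\le1.71\mu^k+t<2.$$

As $\gamma\ge1$, no pair is ever replaced. System (3.1) then gives $(2+t)\Delta z_1=f_1-f_2$, so $|z_1^{k+1}-z_1^k|\le\mu^k/\sqrt2$. Since $x_1^k>t$, we have $z_1^k\to0$. Hence $z_1^k\le\sum_{j\ge k}\mu^j/\sqrt2=\mu^k/\delta$, and

$$1-\theta\le x_1^kz_1^k/\mu^k\le(1.71\mu^k+t)/\delta.$$

Letting $k\to\infty$ contradicts the choice of $t$. □

**Proof of theorem 5.3:** We return to the notation of section 3, and apply lemma 4.4 with $\theta=0.1$, $\beta_1=1$ and $\beta_2=1/(6\kappa)$. By (4.1) and (5.1),

$$\varphi_i+\psi_i=2\hat\mu/f_i(w)\in[16/9,\ 16/7].$$

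Since $\varphi_i/\psi_i\in[1/\kappa,\kappa]$, both ratios are at least $8/(9\kappa)$. Put $D=\sum_i(\psi_iu_i^2+\varphi_iv_i^2)$. Then $U\le9\kappa D/8$, and the Cauchy-Schwarz inequality gives $\|r\|^2\le16D/7$. By (3.4),

$$r^T(u+v)=D+2\hat\mu\sum_iu_iv_i/f_i(w)\ge D.$$

Therefore $E\ge2\alpha D-2\alpha^2U\ge\alpha D$, because $\alpha U\le0.45D$. Both $\alpha^2U$ and $\|r\|^2/(6\kappa)$ are at most $\alpha D$, so (4.2) holds. □

## 6. The Algorithm Without Updating

We now fix $\bar s$ and $\mu\ge0$, and consider

$$w^{k+1}=w^k-\alpha\,\Delta w(w^k,\bar s,\mu). \tag{6.1}$$

This is a quadratic map of $W$ into itself, and it requires only one factorization. The iterates are not required to remain non-negative.

**Theorem 6.1:** Let $\bar s$ be any positive pair, let $w^0\in S\times T$ and let $\mu\ge0$.

(a) There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$, the sequence (6.1) converges R-linearly. The limit is $w(\mu)$ if $\mu>0$, and a strictly complementary solution if $\mu=0$.

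(b) Let $\bar s=(x^0,z^0)$ and $n\mu\le g(w^0)$, and put $\Theta=g(w^0)/\min_if_i(w^0)$. Then one may take $\alpha_0=1/(4\Theta)$. For $w^0$ on the path, this is $1/(4n)$.

(c) In the situation of (b), let $\mu=0$ and $\alpha\le1/(4\Theta)$. For every $K\ge1$, the point

$$\tilde w=\frac{(\ln\Theta)\,w^0+\alpha\sum_{k<K}w^k}{\ln\Theta+\alpha K}$$

is feasible for $(P)$ and $(D)$, and $g(\tilde w)\le(1+\ln\Theta)\,g(w^0)/(\alpha K)$.

The proof uses the variables

$$\nu_i=\sqrt{\bar x_i\bar z_i},\qquad \sigma_i=\frac{\bar z_ix_i+\bar x_iz_i}{2\nu_i},\qquad \tau_i=\frac{\bar z_ix_i-\bar x_iz_i}{2\nu_i},\qquad \rho_i=\sqrt{\tau_i^2+\mu}.$$

They satisfy $x_iz_i-\mu=\sigma_i^2-\rho_i^2$. By (2.1), any two points of $W$ satisfy

$$\|\tau-\tau'\|\le\|\sigma-\sigma'\|. \tag{6.2}$$

In particular, $w\in W$ is a Lipschitz function of $\sigma$.

We call $w^*\in W$ a *target* if $\rho^*=\sigma^*>0$. For $\mu>0$ the only target is $w(\mu)$. For $\mu=0$ the targets are the strictly complementary solutions. Since $t\mapsto\sqrt{t^2+\mu}$ is 1-Lipschitz, (6.2) gives, for every $w\in W$ and every target,

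$$\|\rho-\sigma^*\|\le\|\sigma-\sigma^*\|. \tag{6.3}$$

For $\sigma>0$ we define

$$V(\sigma;\sigma^*)=\sum_i\nu_i\left(\sigma_i-\sigma_i^*-\sigma_i^*\ln\frac{\sigma_i}{\sigma_i^*}\right).$$

This is Volterra's Lyapunov function from population dynamics [8]. It is non-negative and vanishes only at $\sigma^*$. Its level sets are compact subsets of the open orthant.

**Lemma 6.2:** Let $w\in W$ satisfy

$$\sigma_i>0,\qquad \alpha(\rho_i+\sigma_i)\le\nu_i/2\qquad(i=1,\dots,n). \tag{6.4}$$

Then the next iterate has $\hat\sigma>0$, and

$$\nu_i\ln\frac{\hat\sigma_i}{\sigma_i}\ge\alpha(\rho_i-\sigma_i)+\frac\alpha4\,\frac{(\rho_i-\sigma_i)^2}{\hat\sigma_i}. \tag{6.5}$$

Moreover, for every target,

$$V(\hat\sigma;\sigma^*)\le V(\sigma;\sigma^*)-\frac\alpha4\sum_i\frac{\sigma_i^*}{\hat\sigma_i}(\rho_i-\sigma_i)^2. \tag{6.6}$$

**Proof:** The first equation of (3.1) says that

$$\nu_i(\hat\sigma_i-\sigma_i)=\tfrac\alpha2(\rho_i^2-\sigma_i^2). \tag{6.7}$$

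Thus $\hat\sigma_i=\sigma_i+\eta_i(\rho_i-\sigma_i)>0$, where $\eta_i=\alpha(\rho_i+\sigma_i)/(2\nu_i)\in(0,1/4]$. We use $\ln t\ge1-1/t$ and the identity $(\rho_i+\sigma_i)/2=\hat\sigma_i+(1/2-\eta_i)(\rho_i-\sigma_i)$. They give

$$\nu_i\ln\frac{\hat\sigma_i}{\sigma_i}\ge\frac{\alpha(\rho_i^2-\sigma_i^2)}{2\hat\sigma_i}=\alpha(\rho_i-\sigma_i)+\alpha\left(\tfrac12-\eta_i\right)\frac{(\rho_i-\sigma_i)^2}{\hat\sigma_i},$$

which proves (6.5). Now subtract $\sigma_i^*$ times (6.5) from (6.7), and sum over $i$. The result is

$$V(\hat\sigma;\sigma^*)-V(\sigma;\sigma^*)\le\frac\alpha2\left(\|\rho-\sigma^*\|^2-\|\sigma-\sigma^*\|^2\right)-\frac\alpha4\sum_i\frac{\sigma_i^*}{\hat\sigma_i}(\rho_i-\sigma_i)^2.$$

Together with (6.3), this proves (6.6). □

**Proof of theorem 6.1:**

(a) Fix a target, which exists by proposition 2.2. On the level set $V(\sigma;\sigma^*)\le V(\sigma^0;\sigma^*)$, the vector $\sigma$ is bounded, and by (6.3) so is $\rho$. Hence (6.4) holds on this set for all $\alpha$ up to some $\alpha_0>0$. By (6.6) the iterates never leave the set. From here on we use only the fact that (6.4) holds in every iteration.

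By (6.6), $\|\rho^k-\sigma^k\|\to0$. So the iterates have an accumulation point $w^\infty$, and it is a target. The sequence $V(\sigma^k;\sigma^\infty)$ is non-increasing and has a subsequence tending to zero. Therefore $w^k\to w^\infty$.

We claim that for all large $k$ there is a target with

$$\|\sigma^k-\sigma^*\|\le C\|\rho^k-\sigma^k\|, \tag{6.8}$$

where $C$ does not depend on $k$.

If $\mu>0$, the function $\sqrt{t^2+\mu}$ has a Lipschitz constant $l<1$ on any bounded interval. The right side of (6.3) then gains the factor $l$, and (6.8) holds with $C=1/(1-l)$.

If $\mu=0$, let $B=\{i:x_i^\infty>0\}$. Near $w^\infty$, the difference $\sigma_i-\rho_i$ equals $\nu_iz_i/\bar z_i$ for $i\in B$, and $\nu_ix_i/\bar x_i$ for $i\notin B$. These linear functions vanish together on a non-empty affine subset of $W$. The distance from $w^k$ to that subset is at most a constant times $\|\rho^k-\sigma^k\|$. For large $k$ the nearest point is close to $w^\infty$, and so it is a target. This proves the claim.

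Let $V_k$ be the minimum of $V(\sigma^k;\sigma^*)$ over the targets in a small closed ball around $w^\infty$. For large $k$ the target in (6.8) lies in this ball. Hence there are constants $C_1,C_2>0$ such that, for large $k$,

$$V_k\le C_1\|\rho^k-\sigma^k\|^2,\qquad V_{k+1}\le V_k-C_2\|\rho^k-\sigma^k\|^2.$$

So $V_k$ tends to zero geometrically, and therefore so does $\|\rho^k-\sigma^k\|$. Since $\|\sigma^{k+1}-\sigma^k\|\le\|\rho^k-\sigma^k\|$, the convergence is R-linear.

(b) Here $\sigma^0=\nu$. Relation (2.1), applied to $w$ and $w^0$, gives $g(w)=2\nu^T\sigma-g(w^0)$. Summing (6.7) then yields

$$g(w^{k+1})=(1-\alpha)g(w^k)+\alpha n\mu. \tag{6.9}$$

Hence $n\mu\le g(w^k)\le g(w^0)$. These two inequalities say that $\|\rho^k\|\le\|\sigma^k\|$ and $\nu^T\sigma^k\le g(w^0)$. If $\sigma^k>0$, it follows that

$$\rho_i^k+\sigma_i^k\le2\|\sigma^k\|\le\frac{2g(w^0)}{\min_j\nu_j}\le2\Theta\nu_i.$$

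By induction, (6.4) holds in every iteration when $\alpha\le1/(4\Theta)$.

(c) Both $x_i^k/x_i^0$ and $z_i^k/z_i^0$ are at least $(\sigma_i^k-\rho_i^k)/\nu_i$. Summing (6.5) over $k<K$ gives

$$\alpha\sum_{k<K}x_i^k/x_i^0\ge-\ln(\sigma_i^K/\nu_i)\ge-\ln\Theta,$$

and the same holds for $z$. So $\tilde x,\tilde z\ge0$. By (6.9), $\alpha\sum_{k<K}g(w^k)\le g(w^0)$. The bound on $g(\tilde w)$ follows because $g$ is affine. □

## 7. Remarks and Extensions

(1) Two cases remain open for arbitrary approximations. Theorem 4.1 does not cover $\lambda_2=9\lambda_1$. For full steps, we have located the critical tolerance only within $[0.5,\,0.532]$.

(2) The value of $\delta$ in theorem 5.1 was chosen to keep the estimates short, and it is far too small for practical use. The rate in theorem 6.1(a) depends on the data, so that theorem gives no bound polynomial in $L$.

(3) The scheme of [15] replaces both $\bar x_i$ and $\bar z_i$ when either of them is out of tolerance. Our proof of theorem 5.1 depends on this detail, since it is what makes $G_i$ vanish after a replacement.

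### 7.1. Extensions to Convex Quadratic Programming

Let the objective be $c^Tx+\frac12x^TQx$, with $Q$ symmetric and positive semidefinite. The dual equation becomes $A^Ty+z-Qx=c$, and the last equation of (3.1) becomes $A^T\Delta y+\Delta z-Q\Delta x=0$. We replace $S\times T$ by the set of points of $W$ with $x,z>0$. If this set is non-empty, the path exists [16].

Relation (2.1) is now replaced by

$$(x-x')^T(z-z')=(x-x')^TQ(x-x')\ge0.$$

Lemmas 2.3 and 4.4 and the proofs of theorems 4.1(a), 5.1 and 5.3 use orthogonality only through this inequality. So does the proof of theorem 6.1(a) for $\mu>0$. These results therefore hold for convex quadratic programs. The examples of sections 4 and 5 have $Q=0$, so the critical tolerances $4/5$ and $1$ are the same for this larger class.
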